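# Dense Pancakes Come Only from Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dense pancake condition asks that, in every direction, most points of a distribution lie in a thin slab of large mass. It underlies recent algorithms that learn large-margin halfspaces at a constant malicious noise rate, where it is verified by assuming that the data form a mixture of a few concentrated components. We ask whether there are other examples, and show that essentially there are none. If the slabs have thickness $\tau$ and mass $\rho$, then most of the distribution is a mixture of $\tilde O(1/\rho)$ components whose standard deviations add up to $\tilde O(\tau/\rho)$ in every direction. The bound is independent of the dimension, needs no moment assumption, and has a converse. A Kakeya-type example shows that a logarithmic loss is unavoidable. As consequences, the condition can be approximately tested in polynomial time, and with a sufficient margin it permits efficient learning up to the optimal noise rate $\rho/(1+\rho)$.

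## 1 Introduction

We study the condition on the data that allows halfspaces to be learned with error far below the noise rate. In the malicious noise model [Val85, KL93], each sample is independently replaced with probability $\eta$ by an arbitrary instance and label. Without assumptions, error $\epsilon$ is attainable only if $\eta<\epsilon/(1+\epsilon)$ [KL93]. Talwar [Tal20] passed this barrier by combining a margin with the following condition.

**Definition 1 (Dense pancakes).** Let $\mu$ be a distribution on $\mathbb R^d$. The pancake of a point $z$ along a unit vector $w$ is
$$P_w^\tau(z):=\{z' : |w\cdot(z'-z)|\le\tau\}.$$
It is *$\rho$-dense* if its $\mu$-mass is at least $\rho$. We say that $\mu$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$ if, for every unit $w$,
$$\Pr_{z\sim\mu}\big(P_w^\tau(z)\text{ is }\rho\text{-dense}\big)\ge1-\beta .$$

For labeled data, $\mu$ is usually the law of $z=yx$. The definition applies equally to the marginal law of $x$.

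Shen [She25] combined this condition with a reweighted hinge loss and obtained the first efficient learner for a constant malicious noise rate. The framework has since been extended to sparse halfspaces [ZS25], multiclass classifiers [AZ26], and sum-of-squares outlier removal [Li26].

All of these works obtain dense pancakes in the same way. A concentrated distribution has one dense slab in each direction, and mixing $k$ such distributions divides the density by $k$. The condition itself looks much weaker than a mixture assumption. It concerns one direction at a time, so the points that share a slab along $w$ may be unrelated to those that share a slab along $w'$. It also says nothing about moments.

This leads to our question. *Are there distributions with dense pancakes other than mixtures of concentrated components?*

### 1.1 Main results

Dense pancakes can come from $1/\rho$ distant atoms, or from a single Gaussian with standard deviation of order $\tau/\rho$. The following quantity treats both cases alike.

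**Definition 2 (Width of a mixture).** We say that $\mu$ *contains a mixture of mass $p$* if $\mu\ge\sum_{j=1}^kp_j\mu_j$ for distributions $\mu_j$ and positive weights with $\sum_jp_j\ge p$. Let $\sigma_j(w)$ be the standard deviation of $w\cdot z$ under $\mu_j$. The *width* of the mixture is
$$W:=k\tau+\sup_{\|w\|_2=1}\sum_{j=1}^k\sigma_j(w).$$

When the covariances have the form $v_jv_j^\top$, the supremum is the linear sum norm of $v_1,\dots,v_k$ used in [She25].

**Theorem 3 (Main result).** *Let $\beta\in(0,\frac14)$ and suppose that $\mu$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$. Then there are disjoint sets of total mass at least $1-4\beta$ on which the conditional distributions of $\mu$ form a mixture of width*
$$W=O\Big(\frac\tau\rho\cdot\log^{3/2}\frac2\rho\cdot\log\frac1\beta\Big).$$
*If $\mu$ is uniform on a finite set, Algorithm 1 finds such sets in expected polynomial time, with the bound on $W$ holding in expectation.*

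The converse is elementary.

**Proposition 4.** *If $\mu$ contains a mixture of mass $1-\beta$ and width $W$, then $\mu$ satisfies $\mathrm{DP}\big(\tau,\frac{\beta^{3/2}\tau}{2W},3\beta\big)$.*

Thus, for constant $\beta$, pancake density and $\tau/W$ are the same parameter up to a polylogarithmic factor, in every dimension. This factor cannot be removed.

**Theorem 5 (A logarithm is necessary).** *Fix $\beta\in(0,1)$. For arbitrarily small $\rho$, there is a distribution on $\mathbb R^2$ that satisfies $\mathrm{DP}(\tau,\rho,\beta)$ and in which every mixture of mass $\frac12$ has width $\Omega_\beta\big(\frac\tau\rho\log\frac1\rho\big)$.*

**Remark 6 (Tightness).** Theorems 3 and 5 leave a gap of $\sqrt{\log(1/\rho)}$, which we do not close. For constant $\beta$, the gap disappears in every fixed dimension $d\ge2$. It also disappears uniformly in $d$ if the partition may be random; see Appendix C.

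Definition 1 quantifies over all directions, so it is not clear how to check it. Our proof gives a way.

**Theorem 7 (Testing).** *Let $\beta\in(0,\frac18)$. There is an algorithm that draws independent samples from $\mu$, runs in time $\mathrm{poly}(d,\frac1\rho,\frac1\beta,\log\frac1\delta)$, and with probability $1-\delta$:*

- *accepts if $\mu$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$;*
- *rejects if $\mu$ violates $\mathrm{DP}\big(\tau,\frac{c\beta^{3/2}\rho}{\log(2/\rho)},7\beta\big)$, where $c>0$ is an absolute constant.*

In learning, $\beta$ is the target error and may be far smaller than $\rho$. For this regime we give a second characterization. It enlarges $\tau$ by a factor independent of $\beta$ and loses almost nothing in $\rho$.

**Theorem 8 (Small $\beta$).** *Suppose that $\mu$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$ with $\beta\le\rho/64$. There are a number $\tau'\le\tau(2/\rho)^{O(1)}$, a finite partition of $\mathbb R^d$ into regions $\Omega_j$, and points $c_j$ such that:*

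1. *for every unit $w$, we have $\sum_j\mu\{z\in\Omega_j:|w\cdot(z-c_j)|>\tau'\}\le2\beta$;*
2. *the regions of mass less than $\rho-2\beta$ have total mass at most $3\beta$.*

These two properties in turn imply $\mathrm{DP}(2\tau',\rho-4\beta,5\beta)$. The regions can be found from corrupted unlabeled data, which gives the following application.

**Theorem 9 (Learning).** *There is an absolute constant $K$ such that the following holds for all $\kappa,\delta\in(0,1)$ and $m\ge1$. Suppose that the marginal $D_X$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$ with $m\beta\le\kappa\rho/64$. Suppose that the label is an arbitrary Boolean function of $m$ halfspaces $\mathrm{sign}(w_l\cdot x-b_l)$, where $\|w_l\|_2=1$ and $|w_l\cdot x-b_l|\ge\tau(2/\rho)^K$ almost surely. If the malicious noise rate satisfies*
$$\eta\le(1-\kappa)\frac{\rho}{1+\rho},$$
*then an algorithm given $\tau,\rho,\kappa,\delta$ runs in time $\mathrm{poly}(d,\frac1\rho,\frac1\kappa,\log\frac1\delta)$ and, with probability $1-\delta$, returns a classifier with error at most $5m\beta$. It reads only $O\big(\frac1{\kappa^2\rho}\log\frac2{\rho\delta}\big)$ labels.*

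**Remark 10 (Noise tolerance).** The threshold is optimal for every $\rho\le\frac12$, by the argument of [KL93]. Take two distant atoms of masses $\rho$ and $1-\rho$. At $\eta=\rho/(1+\rho)$, the adversary can make both labels of the first atom equally frequent.

The log-concave mixtures of [She25] satisfy the condition with $\tau=O(\log(1/\beta)/\sqrt d)$ and $\rho=(1-\beta)/k$. For fixed $k$, Theorem 9 therefore tolerates any rate below $1/(k+1)$, at the same order of margin and with no bound on the means. On the other hand, our classifier is not a halfspace, and our margin requirement grows with $1/\rho$. Table 1 gives a comparison.

| Work | Distribution | Target | Noise tolerance |
|---|---|---|---|
| [Tal20] | Dense pancakes in the unit ball | Halfspace with margin $\gamma$ | $\Omega(\rho\gamma)$ |
| [She25] | Mixture of at most 64 log-concave laws, small means | Halfspace | $2^{-32}$ |
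| [AZ26] | Bounded-covariance mixture | Linear, $k$ classes | $2^{-12}k^{-2}$ (nasty noise) |
| [Li26] | Log-concave mixture | Halfspace | At most $\rho/4$ |
| **Theorem 9** | Dense pancakes | Function of halfspaces | Up to $\rho/(1+\rho)$ |

*Table 1. Efficient learners whose error is below the noise rate. Each assumes a margin.*

### 1.2 Overview of our techniques

**1) One clustering for each norm.** We apply the condition along a Gaussian direction with an arbitrary covariance $\Sigma$ of trace one. This covers most of $\mu$ by balls in the norm $\sqrt{v^\top\Sigma v}$ whose radii add up to $O(\frac\tau\rho\log\frac2\rho)$. The balls depend on $\Sigma$. Matrix multiplicative weights then yields $O(d\log d)$ covers whose average is good in all directions.

**2) One clustering for all norms.** The main difficulty is to merge these covers without paying for their number. We sample cells at random from all of them. For cells of a given radius, we show that the second moment of the data is already controlled by the variance within cells, except on a subspace whose dimension is bounded independently of $d$. Outside that subspace, any disjoint selection of sufficiently heavy cells works. Inside it, a Rademacher average bounds the cost of sampling.

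### 1.3 Related works

Talwar [Tal20] showed that the condition is preserved, with modified parameters, under mixing, affine maps and small perturbations. We know of no earlier converse. Li [Li26] proved barriers to certifying pancake density from low-degree moments. They do not apply to Theorem 7, which uses the samples themselves.

In fixed dimension, comparing projections with covers by balls is classical. Lemma 13 adapts the energy method of Kaufman [Kau68] and Mattila [Mat90]. The example in Theorem 5 is a variant of the digit constructions of Kakeya sets [Saw87, Kei99]. The new feature of Theorem 3 is that it is dimension-free, which requires measuring components by directional variances instead of radii.

Extracting second moments from weak one-dimensional bounds goes back to Nikishin–Maurey factorization [Mau74]. In robust statistics it appears as the bounded-covariance core of a resilient set [SCV18]. Those results assume concentration around one common center, whereas here even the grouping of the points may change with the direction.

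We use matrix multiplicative weights as in [AK07]. Separating the large eigenvalues of an averaging operator is familiar from [ABS10], and bounding a linear sum norm after random selection resembles the Kashin–Tzafriri argument (see [Tro09]). Theorem 9 uses list-decodable mean estimation [CSV17, DKK20], whose application to clustering a given mixture is standard.

### 1.4 Roadmap

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states its guarantees and proves Theorem 3. Section 5 lists open questions. The appendix contains all remaining proofs.

## 2 Preliminaries

Throughout, $\tau>0$ and $\rho\in(0,1]$. Sample sets are multisets. Running times count real arithmetic operations and eigendecompositions.

For $\Sigma\succeq0$, write $\|v\|_\Sigma:=\sqrt{v^\top\Sigma v}$, and let $B_\Sigma(z,s)$ be the corresponding closed ball. For $g\sim N(0,\Sigma)$ and $t>0$, the bound on the Gaussian density gives
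$$\Pr(|g\cdot v|\le t)\le t/\|v\|_\Sigma. \tag{2.1}$$
We use the parameters
$$T:=\Big\lceil\log_2\frac{16}\rho\Big\rceil,\qquad s_i:=2^i\tau\ \ (1\le i\le T),\qquad\Lambda:=\frac{32\tau T}\rho,\qquad R:=\lceil4d\ln(2d)\rceil .$$

Given a distribution $\nu$ and a bounded set $C$, let $\bar z_C$ be the mean of $\nu$ conditioned on $C$. Let $\sigma_C(w)$ be the conditional standard deviation of $w\cdot z$, and put
$$V(C):=\int_C(z-\bar z_C)(z-\bar z_C)^\top d\nu .$$
If $\nu(C)=0$, all three are set to zero. Note that $w^\top V(C)w=\nu(C)\sigma_C(w)^2$. Replacing $\bar z_C$ by another point can only increase the integral in the semidefinite order. Hence $V(C')\preceq V(C)$ for $C'\subset C$.

**Lemma 11.** *Suppose that $\mu$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$, and let $g\sim N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$. Then all $z$ outside a set of mass $2\beta$ satisfy*
$$\Pr_g\big(\|g\|_2\le2\text{ and }P^\tau_{g/\|g\|_2}(z)\text{ is }\rho\text{-dense}\big)\ge\tfrac14 .$$

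*Proof.* By Fubini's theorem and Markov's inequality, the points whose pancake fails to be dense with probability above $\frac12$ have mass at most $2\beta$. Also $\Pr(\|g\|_2>2)\le\frac14$, since $\mathbb E\|g\|_2^2=1$. ∎

**Lemma 12.** *Suppose that for every unit $w$, at most $N$ intervals of length $\tau$ contain $w\cdot z$ with probability at least $1-\beta'$. Then $\mu$ satisfies $\mathrm{DP}(\tau,\beta/N,\beta'+\beta)$ for every $\beta>0$.*

*Proof.* The intervals of mass below $\beta/N$ carry mass at most $\beta$ in total. The pancake of a point in any other interval contains that interval. ∎

## 3 Main Algorithm

### 3.1 The classical approach

The energy method projects along a uniformly random direction, which corresponds to $\Sigma=I/d$. It produces Euclidean balls of total radius $O(\sqrt d\,\Lambda)$. The factor $\sqrt d$ is inherent in that approach, since a random direction barely sees a spread of size $\tau\sqrt d$ confined to a few coordinates. We must therefore choose the law of the direction according to the data.

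### 3.2 Our algorithm

Algorithm 2 builds $R$ covers, each using a norm that emphasizes the directions in which earlier cells were wide. Algorithm 1 samples from these covers, keeps a constant fraction of the mass in expectation, and repeats on the remainder. For a general $\mu$, the two procedures serve as an existence proof.

> **Algorithm 1 (Main Algorithm).** Input: $\mu,\tau,\rho,\beta$.
>
> Set $U\leftarrow\mathbb R^d$. While $\mu(U)>4\beta$:
>
> 1. Let $\nu$ be $\mu$ conditioned on $U$. Run Algorithm 2. Let $\mathcal C$ be the multiset of all cells of its $R$ covers, each intersected with $U$.
> 2. *Trimming.* Let $a_i(z)$ be $1/R$ times the number of cells of radius $s_i$ that contain $z$. From each cell of radius $s_i$, delete the points with $a_i(z)<\frac1{4T}$.
> 3. *Sampling.* Select each cell independently with probability $1/R$. For a selected cell $C$, let $C'$ be $C$ minus all earlier selected cells.
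> 4. Output each $C'$ with $\nu(C')\ge\frac{s(C)}{32\Lambda}$, and remove it from $U$.

> **Algorithm 2 (Covers).** Input: distributions $\mu,\nu$ and parameters $\tau,\rho$.
>
> For $t=1,\dots,R$:
>
> 1. Let $\Gamma_t$ be $\exp\big(\frac1{8d}\sum_{u<t}M_u\big)$, normalized to have trace one. Set $\Sigma_t\leftarrow\frac12(\Gamma_t+I/d)$.
> 2. Call a ball $B_{\Sigma_t}(z,s_i)$ with $z\in\operatorname{supp}\mu$ *heavy* if its $\mu$-mass is at least $s_i/\Lambda$. For $i=T,\dots,1$, keep choosing heavy balls of radius $s_i$ that are disjoint from those already chosen, until none remains.
> 3. Double the radius of each chosen ball, and subtract from it the earlier doubled balls. The resulting sets are the *cells* of the cover $\mathcal C_t$. The *radius* $s(C)$ of a cell is the radius of its ball before doubling.
> 4. Set $M_t\leftarrow\sum_{C\in\mathcal C_t}V(C)/s(C)^2$, with $V$ computed under $\nu$.

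The chosen balls are disjoint and heavy. Hence each cover is finite and satisfies
$$\sum_{C\in\mathcal C_t}s(C)\le\Lambda. \tag{3.1}$$

## 4 Performance Guarantees

We first state the properties of the covers, which involve no randomness. We then treat the sampling of cells and the passage from a distribution to a sample.

### 4.1 Deterministic results

**Lemma 13.** *If $\mu$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$, then each cover $\mathcal C_t$ misses $\mu$-mass at most $2\beta$.*

**Lemma 14.** *For any $\mu$ and $\nu$, Algorithm 2 guarantees $\frac1R\sum_tM_t\preceq16I$.*

Now assume $\mathrm{DP}(\tau,\rho,\beta)$ and fix an iteration of Algorithm 1. From here on, the cells and the functions $a_i$ are taken after trimming. Let $k_i$ be $1/R$ times the number of cells of radius $s_i$, and define
$$A_i:=\frac1R\sum_{C:\,s(C)=s_i}V(C),\qquad G_i:=\int a_i(z)\,zz^\top d\nu .$$
Since $\mu(U)>4\beta$, each cover had $\nu$-mass at least $\frac12$. Trimming lowers $\sum_ia_i$ by at most $\frac14$ pointwise, and can only decrease $V(C)$. Together with (3.1) and Lemma 14, this gives
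$$\int\sum_ia_i\,d\nu\ge\frac14,\qquad\sum_ik_is_i\le\Lambda,\qquad\sum_i\frac{A_i}{s_i^2}\preceq16I. \tag{4.1}$$
Moreover, $\sum_ia_i\le1$ everywhere, and $a_i\ge\frac1{4T}$ on every cell of radius $s_i$.

The next lemma is the step that removes the dimension.

**Lemma 15.** *For each $i$, there is a matrix $J_i$ of rank at most $8Tk_i$ such that*
$$J_i^\top A_iJ_i\preceq A_i\qquad\text{and}\qquad(I-J_i)^\top G_i(I-J_i)\preceq2A_i .$$

### 4.2 Statistical results

**Proposition 16.** *Suppose that $\mu$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$. In any iteration of Algorithm 1, conditioned on the past, the output sets have expected total $\nu$-mass at least $\frac3{32}$ and expected width at most $600\Lambda\sqrt T$.*

The following lemma is needed only for Theorems 7 and 9. A *slab* is a set of the form $\{z:a\le w\cdot z\le b\}$.

**Lemma 17.** *Suppose that $\mu$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$, and that $\hat\mu$ agrees with $\mu$ to within $\Delta$ on every slab. Then $\hat\mu$ satisfies $\mathrm{DP}(2\tau,\rho-\Delta,\beta+2\Delta/\rho)$.*

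### 4.3 Proof of Theorem 3

The output sets are disjoint, and at termination their mass is at least $1-4\beta$. Let $t^*$ be the number of iterations, and let $U_t$ be the set $U$ after $t$ of them. Proposition 16 gives
$$\mathbb E\big[\mu(U_t)\,\mathbf 1\{t^*\ge t\}\big]\le(29/32)^t .$$
If $t^*>t$, then $\mu(U_t)>4\beta$. Hence $\Pr(t^*>t)\le\min\{1,(29/32)^t/(4\beta)\}$. Summing over $t$ gives $\mathbb E\,t^*=O(\log\frac1\beta)$.

Each output set lies in the current $U$, so conditioning $\nu$ on it is the same as conditioning $\mu$ on it. Width is subadditive over the iterations. Therefore
$$\mathbb E\,W\le600\Lambda\sqrt T\cdot\mathbb E\,t^*=O\Big(\frac\tau\rho\,T^{3/2}\log\frac1\beta\Big),$$
and some outcome meets this bound. For a finite set, every iteration takes polynomial time. ∎

## 5 Conclusion and Open Questions

We showed that the dense pancake condition is a mixture assumption up to logarithmic factors, and that the mixture can be found efficiently. The exact exponent of the logarithm lies between $1$ and $3/2$ and remains open. We also do not know whether the factor $\log(1/\beta)$ in Theorem 3 is needed, or what the best power of $1/\rho$ is in Theorem 8. Finally, our proof is Euclidean. It would be interesting to characterize the variant in [ZS25], where only approximately sparse directions are constrained.

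## Appendix A: Deterministic Results

### A.1 Proof of Lemma 13

Write $\Sigma=\Sigma_t$, and let $z\in\operatorname{supp}\mu$ satisfy the conclusion of Lemma 11. With probability at least $\frac14$ over $g$, the set $\{z':|g\cdot(z'-z)|\le2\tau\}$ has mass at least $\rho$. By Fubini's theorem and (2.1),
$$\frac\rho4\le\int\min\Big\{1,\frac{2\tau}{\|z'-z\|_\Sigma}\Big\}\,d\mu(z').$$
For every $r\ge0$, we have
$$\min\{1,2\tau/r\}\le\frac\rho8+\sum_{i=1}^T\frac{4\tau}{s_i}\mathbf 1\{r\le s_i\}.$$
Indeed, the first term suffices if $r>s_T$. Otherwise, the term with the least $s_i\ge r$ suffices. It follows that
$$\sum_{i=1}^T\frac{\mu(B_\Sigma(z,s_i))}{s_i}\ge\frac\rho{32\tau}=\frac T\Lambda ,$$
so some ball $B_\Sigma(z,s_i)$ is heavy.

By the greedy rule, this ball meets a chosen ball of radius at least $s_i$. Hence $z$ lies in the double of that chosen ball, and so in some cell. Such points $z$ have mass at least $1-2\beta$. ∎

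### A.2 Proof of Lemma 14

Each cell $C$ lies within $\Sigma_t$-distance $2s(C)$ of the center of its ball. Thus $\operatorname{tr}(\Sigma_tV(C))\le4s(C)^2\nu(C)$. The cells of a cover are disjoint, so $\operatorname{tr}(\Sigma_tM_t)\le4$. By the definition of $\Sigma_t$,
$$\operatorname{tr}(\Gamma_tM_t)\le8\qquad\text{and}\qquad\operatorname{tr}M_t\le8d .$$

Let $\lambda=\frac1{8d}$ and $\Phi_t=\operatorname{tr}\exp(\lambda\sum_{u\le t}M_u)$. Since $0\preceq\lambda M_t\preceq I$, we have $e^{\lambda M_t}\preceq I+(e-1)\lambda M_t$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices now gives
$$\Phi_t\le\Phi_{t-1}\big(1+(e-1)\lambda\operatorname{tr}(\Gamma_tM_t)\big)\le\Phi_{t-1}e^{14\lambda}.$$
As $\Phi_0=d$, the largest eigenvalue of $\frac1R\sum_tM_t$ is at most
$$\frac{\ln\Phi_R}{\lambda R}\le14+\frac{8d\ln d}R\le16. \qquad ∎$$

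### A.3 Proof of Lemma 15

We drop the index $i$. Sums range over the cells of radius $s_i$. Decomposing the second moment on each cell gives
$$G=A+H,\qquad H:=\frac1R\sum_C\nu(C)\,\bar z_C\bar z_C^\top .$$
Inverses of $G$ below are pseudo-inverses. By Jensen's inequality and the bound $a\ge\frac1{4T}$ on $C$,
$$\nu(C)(w\cdot\bar z_C)^2\le\int_C(w\cdot z)^2d\nu\le4T\,w^\top Gw\qquad\text{for all }w .$$
Hence $\bar z_C$ lies in the range of $G$, and $\nu(C)\|G^{-1/2}\bar z_C\|_2^2\le4T$. The matrix $\tilde H:=G^{-1/2}HG^{-1/2}$ therefore satisfies $0\preceq\tilde H\preceq I$ and $\operatorname{tr}\tilde H\le4Tk$.

Let $\Pi$ project onto the eigenvectors of $\tilde H$ with eigenvalue above $\frac12$. Its rank is at most $8Tk$. Set $J:=G^{-1/2}\Pi G^{1/2}$.

For any $w$, put $v=G^{1/2}w$. Then $w^\top Aw=v^\top(I-\tilde H)v$ and $G^{1/2}Jw=\Pi v$. Since $\Pi$ commutes with $I-\tilde H\succeq0$,
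$$(Jw)^\top A(Jw)=v^\top\Pi(I-\tilde H)\Pi v\le w^\top Aw .$$
Since $I-\Pi\preceq2(I-\tilde H)$,
$$(w-Jw)^\top G(w-Jw)=\|(I-\Pi)v\|_2^2\le2w^\top Aw. \qquad ∎$$

## Appendix B: Statistical Results

### B.1 Proof of Proposition 16

Let $\xi_C\in\{0,1\}$ indicate that $C$ is selected. By (4.1), $\mathbb E\sum_C\xi_Cs(C)\le\Lambda$. We write $\sum'$ for a sum over the cells whose set $C'$ is output. Each such cell satisfies
$$s(C)\le32\Lambda\,\nu(C'). \tag{B.1}$$

**Mass.** Let $a=\sum_ia_i\le1$. A point $z$ lies in $Ra(z)$ cells. It is therefore in a selected cell with probability at least $1-e^{-a(z)}\ge a(z)/2$. By (4.1), the selected cells have a union of expected $\nu$-mass at least $\frac18$. Step 4 discards mass at most $\sum_C\xi_Cs(C)/(32\Lambda)$, whose expectation is at most $\frac1{32}$. This leaves at least $\frac3{32}$.

**Number of sets.** Every radius is at least $2\tau$. Thus $\tau$ times the number of output sets has expectation at most $\Lambda/2$.

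It remains to bound the standard deviations. Let $w$ be a unit vector and put $h_i=(I-J_i)w$. For a cell of radius $s_i$, where $i=i(C)$, the triangle inequality gives
$$\sigma_{C'}(w)\le\sigma_{C'}(h_i)+\sigma_{C'}(J_iw).$$
We sum the two terms separately.

**The high-dimensional part.** The output sets are disjoint, and $a_i\ge\frac1{4T}$ on those that come from cells of radius $s_i$. By Lemma 15,
$${\sum_{s(C)=s_i}}'\nu(C')\sigma_{C'}(h_i)^2\le{\sum_{s(C)=s_i}}'\int_{C'}(h_i\cdot z)^2d\nu\le4T\,h_i^\top G_ih_i\le8T\,w^\top A_iw .$$
Dividing by $s_i^2$, summing over $i$, and using (4.1) gives
$${\sum}'\frac{\nu(C')\sigma_{C'}(h_i)^2}{s(C)^2}\le128T .$$
By (B.1), $\sum's(C)^2/\nu(C')\le(32\Lambda)^2\sum'\nu(C')\le(32\Lambda)^2$. The Cauchy–Schwarz inequality now shows that, for every selection and every unit $w$,
$${\sum}'\sigma_{C'}(h_i)\le32\Lambda\sqrt{128T}\le363\Lambda\sqrt T. \tag{B.2}$$

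**The low-dimensional part.** For a cell of radius $s_i$, define $Q_C:=\big(J_i^\top V(C)J_i/s_i\big)^{1/2}$. This matrix does not depend on the selection. By (B.1) and $V(C')\preceq V(C)$, every output set satisfies
$$\sigma_{C'}(J_iw)^2\le\frac{s_i\|Q_Cw\|_2^2}{\nu(C')}\le32\Lambda\|Q_Cw\|_2^2 .$$
Hence
$$\sup_{\|w\|_2=1}{\sum}'\sigma_{C'}(J_iw)\le\sqrt{32\Lambda}\cdot Z,\qquad Z:=\sup_{\|w\|_2\le1}\sum_C\xi_C\|Q_Cw\|_2. \tag{B.3}$$

For fixed $w$, the Cauchy–Schwarz inequality, Lemma 15 and (4.1) bound the mean of the last sum:
$$\frac1R\sum_C\|Q_Cw\|_2\le\Big(\frac1R\sum_Cs(C)\Big)^{1/2}\Big(\sum_i\frac{w^\top J_i^\top A_iJ_iw}{s_i^2}\Big)^{1/2}\le4\sqrt\Lambda .$$
Let $\varepsilon_C$ be independent uniform signs, and let $\zeta_C$ be independent uniform vectors in $\{\pm1\}^d$. Symmetrization followed by Lemma 20 gives
$$\begin{aligned}
\mathbb EZ&\le4\sqrt\Lambda+2\,\mathbb E\sup_{\|w\|_2\le1}\sum_C\varepsilon_C\xi_C\|Q_Cw\|_2\\
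&\le4\sqrt\Lambda+2\sqrt2\,\mathbb E\Big\|\sum_C\xi_CQ_C\zeta_C\Big\|_2\\
&\le4\sqrt\Lambda+2\sqrt2\Big(\frac1R\sum_C\operatorname{tr}Q_C^2\Big)^{1/2}.
\end{aligned}$$
By Lemma 15 and (4.1), the matrix $J_i^\top A_iJ_i$ has rank at most $8Tk_i$ and norm at most $16s_i^2$. Therefore
$$\frac1R\sum_C\operatorname{tr}Q_C^2=\sum_i\frac{\operatorname{tr}(J_i^\top A_iJ_i)}{s_i}\le128T\sum_ik_is_i\le128T\Lambda .$$
Thus $\mathbb EZ\le36\sqrt{T\Lambda}$, and the left side of (B.3) has expectation at most $204\Lambda\sqrt T$.

Adding (B.2) and the term $\Lambda/2$ bounds the expected width by $600\Lambda\sqrt T$. ∎

### B.2 Proof of Lemma 17

Fix $w$, and call $t\in\mathbb R$ dense if the slab $\{z:|w\cdot z-t|\le\tau\}$ has $\mu$-mass at least $\rho$. Take a maximal set of dense values with pairwise distances above $\tau$. No point lies in three of their slabs, so there are at most $2/\rho$ of them.

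By maximality, these slabs contain every point whose pancake is $\rho$-dense. Their union consists of at most $2/\rho$ disjoint slabs, so its $\hat\mu$-mass is at least $1-\beta-2\Delta/\rho$. For $z$ in the union, $P_w^{2\tau}(z)$ contains one of the chosen slabs. It therefore has $\hat\mu$-mass at least $\rho-\Delta$. ∎

## Appendix C: Proofs of Proposition 4 and Theorem 5

### C.1 Proof of Proposition 4

Fix $w$. Around the projected mean of each $\mu_j$, take the interval of radius $\sigma_j(w)/\sqrt\beta$. By Chebyshev's inequality, these intervals carry $\mu$-mass at least $1-2\beta$. They can be covered by at most
$$\sum_j\Big(\frac{2\sigma_j(w)}{\tau\sqrt\beta}+1\Big)\le\frac{2W}{\tau\sqrt\beta}$$
intervals of length $\tau$. Now apply Lemma 12. ∎

### C.2 Proof of Theorem 5

By scaling, assume $\tau=1$. Let $n\ge4$ be even, and put $u_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$. Let $\mu$ be the law of
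$$z=\sum_{i=1}^nb_i\,2^iu_i,$$
where the $b_i$ are independent uniform bits.

**Every projection is short.** Fix a unit $w$. The lines spanned by $u_{n/2+1},\dots,u_n$ are equally spaced, so some $j>n/2$ has $|w\cdot u_j|\le\pi/n$. For $i\le j$, it follows that $|w\cdot u_i|\le2\pi(j-i+1)/n$. Hence
$$\sum_{i\le j}2^i|w\cdot u_i|\le\frac{2\pi2^j}n\sum_{l\ge0}(l+1)2^{-l}=\frac{8\pi2^j}n .$$
Once $b_{j+1},\dots,b_n$ are fixed, $w\cdot z$ lies in an interval of this length. The whole projection is therefore covered by at most
$$2^{n-j}\Big(\frac{8\pi2^j}n+1\Big)\le\frac{27\cdot2^n}n$$
unit intervals, where we used $2^{n-j}\le2^{n/2}\le2^n/n$. By Lemma 12, $\mu$ satisfies $\mathrm{DP}(1,\rho,\beta)$ with $\rho=\beta n2^{-n}/27$.

**Every disc is light.** We claim that a disc of radius $r$ has mass at most $32(1+r)2^{-n}$. Let $l\ge1$ be the least integer with $2^l\ge r$, so that $2^l\le2(1+r)$. The claim is trivial if $l\ge n$.

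Otherwise, call $\sum_{i>l}b_i2^iu_i$ the *head* of $z$. If $z$ is in the disc, its head is within $3\cdot2^l$ of the center. Two heads whose highest differing bit is $j$ are at distance at least
$$2^j-\sum_{l<i<j}2^i=2^{l+1}.$$
By comparing areas, at most $16$ heads can occur. Each has probability $2^{l-n}$, which proves the claim.

**Every mixture is wide.** Consider a mixture of mass $\frac12$ and finite width contained in $\mu$. Put $r_j=\sigma_j(e_1)+\sigma_j(e_2)$. By Chebyshev's inequality, $\mu_j$ gives mass at least $\frac34$ to the disc of radius $2r_j$ about its mean. Thus $\frac34p_j\le32(1+2r_j)2^{-n}$. Summing over $j$ gives
$$\frac38\,2^n\le32\Big(k+2\sum_j\sigma_j(e_1)+2\sum_j\sigma_j(e_2)\Big)\le128W. \tag{C.1}$$
Finally, $2^n=\beta n/(27\rho)$, and $n=\Theta(\log\frac1\rho)$ for fixed $\beta$ and large $n$. ∎

### C.3 The tight cases in Remark 6

Fix $\beta\le\frac16$, and run Algorithm 2 with $\nu=\mu$. Since $\Sigma_1=I/d$, the first cover alone has width $O(\sqrt d\,\Lambda)$. This matches Theorem 5 for fixed $d\ge2$.

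For a random partition, define the width as $\sup_w\mathbb E[k\tau+\sum_j\sigma_j(w)]$. Choose $t$ uniformly, and drop the cells of $\mathcal C_t$ with $\mu(C)<\beta s(C)/\Lambda$. This loses mass at most $\beta$. By the Cauchy–Schwarz inequality, the remaining cells satisfy
$$\sum_C\sigma_C(w)\le\frac\Lambda\beta\sqrt{w^\top M_tw}.$$
Lemma 14 then gives width $O(\Lambda/\beta)$ in every dimension. Taking expectations in the first inequality of (C.1) gives the matching lower bound.

## Appendix D: Proof of Theorem 7

Let $\Lambda'$ be the value of $\Lambda$ for the parameters $(2\tau,\rho/2)$. Set
$$N:=\frac{9\Lambda'}{\tau\sqrt\beta}=O\Big(\frac{\log(2/\rho)}{\rho\sqrt\beta}\Big),\qquad\Delta:=\frac\beta N\le\frac{\beta\rho}2 .$$
Draw enough samples that, with probability $1-\delta$, the empirical distribution $\hat\mu$ is within $\Delta$ of $\mu$ on all slabs (Lemma 21). Run Algorithm 2 with both distributions equal to $\hat\mu$ and with parameters $(2\tau,\rho/2)$. Accept if every cover misses $\hat\mu$-mass at most $4\beta$.

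**Completeness.** If $\mu$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$, then $\hat\mu$ satisfies $\mathrm{DP}(2\tau,\rho/2,2\beta)$ by Lemma 17. The test accepts by Lemma 13.

**Soundness.** Suppose that the test accepts, and fix a unit $w$. By Lemma 14, some $t$ has $w^\top M_tw\le16$. Chebyshev's inequality gives
$$\sum_{C\in\mathcal C_t}\hat\mu\big\{z\in C:|w\cdot(z-\bar z_C)|>4s(C)/\sqrt\beta\big\}\le\beta .$$
So intervals of lengths $8s(C)/\sqrt\beta$, one for each cell, carry $\hat\mu$-mass at least $1-5\beta$. By (3.1), they are covered by at most $N$ intervals of length $\tau$. These carry $\mu$-mass at least $1-5\beta-N\Delta=1-6\beta$. By Lemma 12, $\mu$ satisfies $\mathrm{DP}(\tau,\beta/N,7\beta)$. ∎

## Appendix E: Proofs of Theorems 8 and 9

In this appendix, $\mu$ satisfies $\mathrm{DP}(\tau,\rho,\beta)$ with $\beta\le\rho/64$. Call a finite set $L\subset\mathbb R^d$ an *$r$-net* if
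$$\min_{c\in L}|w\cdot(z-c)|\le r$$
for every unit $w$ and every $z$ whose pancake $P_w^\tau(z)$ is $\rho$-dense under $\mu$. Theorem 3 will supply a net, and a net will supply the regions.

### E.1 From a mixture to a net

Let $\hat\mu$ be any distribution that satisfies $\mathrm{DP}(2\tau,\rho/2,\rho/32)$ and gives mass at least $\rho/2$ to every pancake $P_w^\tau(z)$ that is $\rho$-dense under $\mu$.

Theorem 3 provides disjoint sets of $\hat\mu$-mass at least $1-\rho/8$ and width at most $W_0:=K_0\tau/\rho^2$, for an absolute constant $K_0\ge1$. In particular, there are at most $W_0/\tau$ sets, and each has conditional covariance at most $W_0^2I$. Call a set *large* if its $\hat\mu$-mass is at least $\alpha_0:=\rho\tau/(8W_0)$.

**Lemma 18.** *If $L$ contains a point within distance $b$ of the mean of each large set, then $L$ is an $r$-net for $r=b+W_0\sqrt{8/\rho}+\tau$.*

*Proof.* Fix $w$. The sets that are not large have total mass at most $\rho/8$. By Chebyshev's inequality, mass at most $\rho/8$ lies farther than $W_0\sqrt{8/\rho}$ along $w$ from the mean of its own set. Including the uncovered points, all but $3\rho/8$ of $\hat\mu$ lies within $r-\tau$ of $L$ along $w$. A dense pancake has $\hat\mu$-mass at least $\rho/2$, so it contains such a point. ∎

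### E.2 From a net to regions

**Lemma 19.** *Let $L$ be an $r$-net of size $\ell$, with $r\ge\tau$. Link two points of $L$ if their distance is at most $72\ell^4r$. For each connected component, let $\Omega_j$ be the union of its Voronoi cells, and let $c_j$ be any of its points. Then both conclusions of Theorem 8 hold with $\tau'=84\ell^5r$.*

*Proof.* Let $c(z)$ be the point of $L$ nearest to $z$, with ties broken in a fixed order. Put $r':=12\ell^{3/2}r$. We first show that for every unit $w$,
$$\mu\{z:|w\cdot(z-c(z))|>r'\}\le2\beta. \tag{E.1}$$

Let $\Pi$ project onto the span of $L\cup\{w\}$, whose dimension $q$ is at most $2\ell$. Let $g\sim N(0,\Pi/q)$, and take $z$ satisfying the conclusion of Lemma 11. By the net property, with probability at least $\frac14$ some $c\in L$ has $|g\cdot(z-c)|\le2r$. Some fixed $c$ thus has this property with probability at least $\frac1{4\ell}$. By (2.1),
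$$\|\Pi(z-c)\|_2\le8\ell r\sqrt q\le r' .$$
Since $L$ lies in the range of $\Pi$, the point $c(z)$ also minimizes $\|\Pi(z-c)\|_2$ over $L$. Since $w$ lies in that range too, (E.1) follows.

A connected component has diameter at most $72\ell^5r$. Together with (E.1), this gives the first conclusion.

For the second conclusion, we may assume that there are at least two components. Let $g$ be a spherical Gaussian on the span of $L$ with $\mathbb E\|g\|_2^2=1$. For an unlinked pair $c,c'$, inequality (2.1) gives
$$\Pr\big(|g\cdot(c-c')|\le6r'\big)\le\frac{6r'\sqrt\ell}{72\ell^4r}=\frac1{\ell^2}.$$
There are fewer than $\ell^2/2$ pairs, and $\Pr(\|g\|_2>2)\le\frac14$. Hence some unit vector $u$ satisfies $|u\cdot(c-c')|>3r'$ for all unlinked pairs.

Call $z$ *typical* if $|u\cdot(z-c(z))|\le r'$. If $z$ and $z'$ are typical and $|u\cdot(z-z')|\le\tau$, then $|u\cdot(c(z)-c(z'))|\le3r'$. So they lie in the same region. By (E.1), a typical point whose pancake along $u$ is $\rho$-dense therefore lies in a region of mass at least $\rho-2\beta$. Such points have mass at least $1-3\beta$. ∎

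### E.3 Proof of Theorem 8

Take $\hat\mu=\mu$, and let $L$ consist of the means of the large sets. Then $\ell\le W_0/\tau$, and Lemma 18 applies with $b=0$. Both $\ell$ and $r/\tau$ are at most $(2/\rho)^{O(1)}$. Lemma 19 completes the proof. ∎

### E.4 Proof of Theorem 9

Let $\mu=D_X$. The algorithm has two stages.

**Finding the regions.** Draw a set $S$ of $O((d+\log\frac2\delta)/\rho^4)$ samples, and ignore their labels. The clean instances are independent draws from $\mu$; let $\hat\mu$ be their empirical distribution.

Since $\eta<\frac12$, the Chernoff bound and Lemma 21 give the following with probability $1-\delta/2$. At least a third of $S$ is clean, and $\hat\mu$ is within $\rho^2/128$ of $\mu$ on every slab. By Lemma 17, $\hat\mu$ then meets the requirements of Section E.1.

Each large set now corresponds to a subset of $S$ of size at least $\alpha_0|S|/3$ and covariance at most $W_0^2I$. Apply Lemma 22 with $\alpha=\alpha_0/3$ and $\sigma=W_0$. By Lemma 18, the returned list is an $r$-net whose size and ratio $r/\tau$ are at most $(2/\rho)^{O(1)}$. Form the regions of Lemma 19. For a large enough $K$, we have $\tau'<\tau(2/\rho)^K$.

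**Labeling the regions.** Draw $n'$ fresh samples, and give each region the majority label of the samples that fall in it, breaking ties arbitrarily.

Call $x\in\Omega_j$ *regular* if it satisfies the margin condition and $|w_l\cdot(x-c_j)|\le\tau'$ for all $l\le m$. Irregular points have mass at most $2m\beta$. Along each $w_l$, two regular points of the same region differ by less than twice the margin. They therefore lie on the same side of every halfspace and have the same label.

Consider one of the at most $2/\rho$ regions of mass at least $\rho-2\beta$. A fresh sample is clean, regular and in this region with probability at least
$$p_+:=(1-\eta)(\rho-4m\beta).$$
A vote for the opposite label must come from a dirty or irregular sample, which occurs with probability at most
$$p_-:=\eta+2m\beta .$$
These events are independent across samples, whatever the adversary does. Moreover, $p_+\le\rho$ and
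$$p_+-p_-\ge\rho-\eta(1+\rho)-6m\beta\ge\kappa\rho/2 .$$
By the Chernoff bound, the region receives the wrong label with probability at most $2e^{-\Omega(\kappa^2\rho n')}$. Thus $n'=O\big(\frac1{\kappa^2\rho}\log\frac2{\rho\delta}\big)$ samples label all these regions correctly with probability $1-\delta/2$.

The classifier then errs only on irregular points and on the remaining regions. Their total mass is at most $2m\beta+3\beta\le5m\beta$. ∎

## Appendix F: Useful Lemmas

**Lemma 20 (Vector contraction [Mau16]).** *Let $X\subset\mathbb R^d$ be compact. Let $\psi_i:X\to\mathbb R$ and $\phi_i:X\to\mathbb R^d$ be finitely many continuous maps with $|\psi_i(w)-\psi_i(w')|\le\|\phi_i(w)-\phi_i(w')\|_2$ for all $w,w'$. For independent uniform $\varepsilon_i\in\{\pm1\}$ and $\zeta_i\in\{\pm1\}^d$,*
$$\mathbb E\sup_{w\in X}\sum_i\varepsilon_i\psi_i(w)\le\sqrt2\,\mathbb E\sup_{w\in X}\sum_i\zeta_i\cdot\phi_i(w).$$

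**Lemma 21 (VC inequality; see [Ver18, Section 8.3]).** *Slabs in $\mathbb R^d$ have VC dimension $O(d)$. Consequently, with probability $1-\delta$, the empirical distribution of $O((d+\log\frac1\delta)/\Delta^2)$ independent samples from $\mu$ agrees with $\mu$ to within $\Delta$ on every slab.*

**Lemma 22 (List-decodable mean estimation [DKK20, Theorem 2.3]).** *Given a finite $S\subset\mathbb R^d$, $\alpha\in(0,\frac12)$ and $\sigma>0$, one can compute a list of $O(1/\alpha^2)$ points in time $\mathrm{poly}(|S|,d,1/\alpha)$ with the following property. For every subset of $S$ of size at least $\alpha|S|$ and empirical covariance at most $\sigma^2I$, some point of the list is within distance $O(\sigma\log(1/\alpha)/\sqrt\alpha)$ of its mean.*
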